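# Near-Tight Limits of Adaptive Server Step Sizes in Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated bilevel methods ASFBO and LA-ASFBO, the server moves each variable along the latest aggregated vector and adapts only the step sizes. These methods are stated to reach $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ with about $\epsilon^{-1}$ rounds and $\epsilon^{-2}$ samples. We determine how far a better step-size rule can improve this. Suppose that each round uses at most $S\le\exp(\epsilon^{-1/2})$ samples and that local learning rates are small, as in the original analysis. On one high-dimensional instance, every sequence of nonnegative server steps, even one chosen with hindsight, needs

$$\Omega\big(\epsilon^{-7/8}+S^{-1/2}\epsilon^{-11/8}+S^{-1}\epsilon^{-7/4}\big)$$

rounds. The same holds with exact local gradients when $S$ clients are sampled from a sufficiently large population. We give a rule that matches the bound up to logarithms, both under such sampling and under full participation with comparable local workloads. It requires $S\ge\epsilon^{-1/2}\,\mathrm{polylog}(1/\epsilon)$, a condition that is not needed for single-level problems. The middle term shows that step sizes alone, which are known to match momentum at zero noise and at constant noise, are polynomially slower at intermediate noise.

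## 1 Introduction

The paper *Communication-Efficient Adaptive Federated Bi-level Optimization with Data and System Heterogeneity*, cited as [A], adds adaptive server step sizes and local momentum to the single-loop scheme of Yang, Xiao & Ji (2023). Its momentum buffers are reset in every round, so adaptation across rounds acts through three scalars only. Its assumptions also make the Hessian of the hyper-objective $\Phi$ Lipschitz, which permits faster rates than [A] states. This raises the question of what the best choice of those scalars can achieve with a given amount of data per round.

For single-level problems, both extremes are understood. With exact gradients, step sizes alone attain the optimal rate (Liu, Zeng & Zhang 2026; He & Jiang 2026). With constant noise, averaged SGD attains the rate of momentum methods (Fang, Lin & Zhang 2019). One might expect the same between the extremes. We show that this fails and identify the correct rate.

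Table 1: Rounds or iterations under a Lipschitz Hessian, for squared gradient norm $\epsilon$ and noise variance $1/S$. Logarithms are omitted.

| Result | Setting | Bound |
|---|---|---|
| [A], as stated | bilevel, $S=\epsilon^{-1}$ | $O(\epsilon^{-1})$ |
| Liu et al.; He & Jiang | single-level, step sizes only, no noise | $O(\epsilon^{-7/8})$ |
| Fang et al. | single-level, averaged SGD, $S=1$ | $O(\epsilon^{-7/4})$ |
| Patitucci et al. | single-level, with momentum | $O(\epsilon^{-7/8}+S^{-1}\epsilon^{-7/4})$ |
| Drori & Shamir | adaptive SGD, no averaging | $\Omega(S^{-3/4}\epsilon^{-3/2})$ |
| **This paper** | step sizes only; $S\gtrsim\epsilon^{-1/2}$ for the bilevel upper bound | $\Theta(\epsilon^{-7/8}+S^{-1/2}\epsilon^{-11/8}+S^{-1}\epsilon^{-7/4})$ |

### 1.1 Main Contributions

- **Lower bound:** One instance defeats all nonnegative server steps simultaneously. The bound covers both local rules of [A] with small local rates, unequal local iteration counts, and any linear post-processing of the received vectors.
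- **Matching rule:** In the range stated in the abstract, a restarted schedule of damped Chebyshev steps attains the bound up to logarithms. It needs only bounded noise variance.
- **Separation from momentum:** At $S=\epsilon^{-7/8}$, step sizes alone need $\Omega(\epsilon^{-15/16})$ rounds on an instance where server momentum needs $O(\epsilon^{-7/8})$.

## 2 Related Works

**Acceleration by step sizes:** Stable orderings of Chebyshev steps are due to Lebedev & Finogenov (1971) and were developed by Agarwal, Goel & Zhang (2021). Their error amplification bound is too large for our purpose, so we add damping blocks. Liu et al. (2026) and He & Jiang (2026) obtain $\epsilon^{-7/8}$ with exact gradients by clipping long steps, the former with the reversed fractal ordering that we also use. Restarting on leaving a ball, and averaging otherwise, follows Fang et al. (2019) and Li & Lin (2023). With momentum, Yang, Luo, Li & Jordan (2023) obtain $\epsilon^{-7/8}$ for deterministic bilevel problems, up to logarithms. Patitucci, Jiang & Mokhtari (2025) obtain the noise-dependent rate in Table 1.

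**Lower bounds:** The exponents $7/8$ and $7/4$ are known for general first-order methods with exact and bounded-variance gradients, respectively (Zhou 2026; Arjevani et al. 2020). Neither result gives the middle term, which is false for general methods. Ma & Chen (2026) and Tsai et al. (2026) bound predetermined schedules on convex problems, and the latter also use quadratics to limit long steps. Batch allocation along long-step schedules is studied in arXiv:2612.50733. We borrow the chain function of Carmon et al. (2020) and the use of fresh noise coordinates from Drori & Shamir (2020). Our new ingredient is a gate that stops the chain while accumulated noise is large.

## 3 Preliminary

### 3.1 Federated Bilevel Optimization

There are $n$ clients, with weights $p_i$ summing to one. Put $F=\sum_ip_if_i$ and $G=\sum_ip_ig_i$. The goal is to find a stationary point of

$$\Phi(x)=F(x,y^*(x)),\qquad y^*(x)=\arg\min_yG(x,y).$$

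### 3.2 Federated Hypergradient Estimation

The methods of [A] estimate the three vectors

$$\nabla_xF-\nabla^2_{xy}G\,z,\qquad \nabla_yG,\qquad \nabla^2_{yy}G\,z-\nabla_yF. \tag{1}$$

Each is a weighted sum of client terms. The last two vanish at a unique pair $(y^*(x),z^*(x))$, where the first equals $\nabla\Phi(x)$.

## 4 ASFBO with an Arbitrary Step-Size Rule

### 4.1 Client-Side Local Update and Aggregation

Round $t$ draws a fresh uniform set $C^{(t)}$ of $P$ clients. Client $i$ starts at the server's point and takes $\tau_i^{(t)}$ steps $x_i^{k+1}=x_i^k-\eta_xu^k$, and likewise for $y$ and $z$. Let $\hat\nabla_k$ denote its term of (1), evaluated with its $k$-th sample. For $\beta\in(0,1]$, it sets $u^0=\hat\nabla_0(x_i^0)$ and

$$u^k=\beta\hat\nabla_k(x_i^k)+(1-\beta)u^{k-1}\qquad\text{(ASFBO)},$$

$$u^k=\hat\nabla_k(x_i^k)+(1-\beta)\big(u^{k-1}-\hat\nabla_k(x_i^{k-1})\big)\qquad\text{(LA-ASFBO)}.$$

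It sends the mean $h_{x,i}$ of the $u^k$, and similarly $h_{y,i}$ and $h_{z,i}$. This agrees with [A], whose normalizing constant equals $\tau_i^{(t)}$.

### 4.2 Server-Side Global Update

The server forms $h_x=\sum_{i\in C^{(t)}}(np_i/P)h_{x,i}$, and similarly $h_y$ and $h_z$. It sets

$$x\leftarrow x-\gamma_xh_x,\qquad y\leftarrow y-\gamma_yh_y,\qquad z\leftarrow\mathcal P(z-\gamma_zh_z),$$

where $\mathcal P$ projects onto a ball. The scaling factor of [A] is absorbed into the steps.

A **step-size method with cap** $\bar\gamma\in[1,\infty]$ chooses nonnegative steps in any way, subject to $\gamma_x\le\bar\gamma$. It may output any point of $x^{(0)}+\operatorname{span}\{h_x^{(t)}\}$. The adaptive rule of [A] is one example.

### 4.3 A Near-Optimal Rule

Set the local learning rates to zero, fix $\beta$, and take $z^{(0)}=0$. Use the projection radius $2L_f/\mu_g$, twice that of [A]; the constants are defined in Section 5.1. After dividing the $f_i$ by a constant, assume that $\nabla\Phi$ is 1-Lipschitz. With $\nu$ as in Theorem 2 and $C$ a large problem constant, put

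$$\mathsf L=\ln(1/\epsilon),\quad J=\lceil\mathsf L^2\rceil,\quad\omega=\mathsf L^8,\quad\delta=\epsilon^{1/2}/\omega,\quad B=\epsilon^{1/4}/\omega,$$

$$\sigma^2=C\nu+\epsilon,\qquad\Gamma_*=4B\epsilon^{-1/2},\qquad R=\min\{\bar\gamma,\ \Gamma_*,\ B\delta/(\omega\sigma^2)\}.$$

A *probe* consists of $J$ rounds with steps $(0,1/L_1,1/L_1)$, followed by one round with $\gamma_y=\gamma_z=0$. Its value $g$ is the vector $h_x$ of that last round. In that round $\gamma_x=0$, unless the probe is accepted.

**Algorithm 1.** Let $\gamma_1,\gamma_2,\ldots\le R$ be the schedule of Lemma 5.

1. Start an epoch with anchor $x_0\leftarrow x$ and $s\leftarrow1$.
2. Make $J$ probes. Choose a value $\bar g$ within $4\sigma$ of more than half of the values, or any value if there is none.
3. Probe until $\|g-\bar g\|\le12\sigma^2/\delta$, and accept this probe. Set $x_s=x_{s-1}-\gamma_sg$, shortening the step if needed to keep $\|x_s-x_0\|\le B$.
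4. If $\|x_s-x_0\|=B$, go to 1. Otherwise, if $\sum_{j\le s}\gamma_j\ge\Gamma_*$, output $\sum_{j\le s}\gamma_jx_{j-1}/\sum_{j\le s}\gamma_j$. Otherwise increase $s$ and go to 2.

If the round budget of Theorem 2 runs out, output $x^{(0)}$.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

The first three assumptions restate Assumptions 1–5 of [A].

**Assumption 1** (Regularity). *Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex. Each $f_i$ is $L_f$-Lipschitz, and $\nabla f_i$ and $\nabla g_i$ are $L_1$-Lipschitz. The maps $\nabla^2f_i$, $\nabla^2g_i$ and $\nabla^3g_i$ are Lipschitz.*

**Assumption 2** (Noise). *The sampled $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are unbiased with bounded variance, and independent across samples.*

**Assumption 3** (Heterogeneity). *Everywhere, $\sum_ip_i\|\nabla_yg_i\|^2\le\beta_{gh}^2\|\nabla_yG\|^2+\sigma_{gh}^2$.*

**Assumption 4** (Weights and initialization). *The quantities $np_i$, $\Phi(x^{(0)})-\inf\Phi$ and $\|y^{(0)}-y^*(x^{(0)})\|$ are bounded by constants.*

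These problem constants are fixed as $\epsilon\to0$, and the dimension is unrestricted. Define

$$\mathcal T(S,\bar\gamma)=\max\big\{\bar\gamma^{-1/2}\epsilon^{-1},\ \epsilon^{-7/8},\ S^{-1/2}\epsilon^{-11/8},\ S^{-1}\epsilon^{-7/4}\big\}.$$

### 5.2 Convergence and Complexity Analysis

**Theorem 1** (Lower bound). *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, let $\bar\gamma\in[1,\infty]$, and let $S\le\exp(\epsilon^{-1/2})$ be a positive integer. Consider either setting:*

**(a) Sample noise:** *$n$ and $P$ are arbitrary, and $\sum_{i\in C^{(t)}}\tau_i^{(t)}\le S$ in every round.*

**(b) Client sampling:** *$P=S$, the number $n\ge S^2\epsilon^{-4}$ is even, and local oracles are exact.*

*There is an instance of Assumptions 1–4, with $\mu_g=1$ and all other constants at most $C$, on which the following holds with probability at least $1-\sqrt\epsilon$. For all server steps with $\gamma_x\in[0,\bar\gamma]$ and all local parameters with $0\le\eta_x\tau_i^{(t)}\le1/8$, every permitted output $\hat x$ after at most $c\,\mathcal T(S,\bar\gamma)$ rounds satisfies $\|\nabla\Phi(\hat x)\|^2\ge4\epsilon$.*

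The local rates analyzed in [A] satisfy $\eta_x\tau_i^{(t)}=O(T^{-1/2})$ over $T$ rounds, so they are covered.

**Theorem 2** (Upper bound). *Under Assumptions 1–4, let the counts $\tau_i^{(t)}\ge\tau$ be fixed before the random draws of round $t$. Suppose that $\epsilon$ is sufficiently small and*

$$\nu:=\frac1{P\tau}+\frac{n-P}{Pn}\le\frac{\epsilon^{1/2}}{\ln^9(1/\epsilon)}.$$

*Then Algorithm 1 attains $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ within $\tilde O(\mathcal T(1/\nu,\bar\gamma))$ rounds. If the $f_i$ do not depend on $y$, the condition on $\nu$ can be dropped by keeping $z=0$.*

The middle term has a simple origin. Noise makes steps longer than $R\approx S\epsilon^{3/4}$ useless. Stability then limits the useful length per round to about $\sqrt R$, while a total useful length of $\epsilon^{-1}$ is needed.

**Corollary 1** (Optimal round complexity). *Consider full participation with $\tau\le\tau_i^{(t)}\le3\tau$ and $S=3n\tau$, or setting (b). Fix sufficiently large problem constants, and let $\epsilon^{-1/2}\ln^{10}(1/\epsilon)\le S\le\exp(\epsilon^{-1/2})$. The optimal worst-case number of rounds among step-size methods with $\eta_x\tau_i^{(t)}\le1/8$ is $\tilde\Theta(\mathcal T(S,\bar\gamma))$.*

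*Proof.* In both settings $\nu\le3/S$, so both theorems apply. ∎

Up to logarithms, these results have five consequences for this class of methods.

- At the budget $S=\epsilon^{-1}$ used in [A], the pair (rounds, samples) improves from $(\epsilon^{-1},\epsilon^{-2})$ to $(\epsilon^{-7/8},\epsilon^{-15/8})$, and no further.
- The number of rounds $T$ and the sample budget $TS$ satisfy $T\cdot TS=\Omega(\epsilon^{-11/4})$. Equality is attained throughout $\epsilon^{-3/4}\le S\le\epsilon^{-1}$.
- In setting (b), $\epsilon^{-1}$ rounds are possible exactly when $P\gtrsim\epsilon^{-3/4}$, whatever the local iteration counts.
- Under a constant cap, which condition (161) of [A] imposes, $\epsilon^{-1}$ rounds cannot be improved.
- The hard instance is single-level, so the method of Patitucci et al. reaches expected gradient norm $\sqrt\epsilon$ on it in $O(\epsilon^{-7/8}+S^{-1}\epsilon^{-7/4})$ rounds. This is polynomially faster for every $S=\epsilon^{-a}$ with $3/4<a<1$.

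## 6 Conclusion

In the range of Corollary 1, the value of adapting ASFBO's server steps is determined up to logarithms. At intermediate noise, further gains require a change to the framework, such as momentum across rounds.

The lower bound does not cover negative steps, large local rates, or a budget imposed only on the average number of samples per round. The matching rule knows the problem constants and uses idle rounds. For general bilevel problems with $S$ below roughly $\epsilon^{-1/2}$, we prove only the lower bound.

# Supplementary material

## A Lower Bound Details

In this appendix constants are absolute and $\epsilon$ is sufficiently small. With $C_0$ fixed in Lemma 1, put

$$\ell=(C_0\epsilon)^{1/4},\quad N=\lceil\ell^{-3}\rceil,\quad R=\min\{\bar\gamma,\ell^{-1},S\ell^3\},\quad\rho=1/\max\{R,2\}.$$

Then $\rho\ge\ell$ and $\mathcal T\asymp\ell^{-4}/\min\{R,\sqrt R\}$. Let $T=\lfloor c\mathcal T\rfloor\le\epsilon^{-7/4}$.

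### A.1 The Hard Instance

Let $\Psi(u)=0$ for $u\le1/2$, and $\Psi(u)=\exp(1-(2u-1)^{-2})$ otherwise. Let $\Theta(u)=\sqrt e\int_{-\infty}^ue^{-t^2/2}dt$. For $s\in\mathbb R^N$, with $s_0=1$, define

$$f_N(s)=\sum_{j=1}^N\big[\Psi(-s_{j-1})\Theta(-s_j)-\Psi(s_{j-1})\Theta(s_j)\big].$$

We use these facts from Carmon et al. (2020, Lemmas 1–3):

- $\Psi$ and $\Theta$ are nonnegative and nondecreasing, with bounded derivatives of every order.
- $\sup\Psi\cdot\sup\Theta<12$, so $|f_N|\le12N$.
- $\nabla^2f_N$ and $\nabla^3f_N$ are bounded independently of $N$.
- $\|\nabla f_N(s)\|>1$ whenever $s_N=0$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$\Lambda(u)=\int_u^\infty(1-\chi(2t))\Theta'(t)\,dt,\quad\Sigma(s)=\sum_{j=1}^N\Psi(s_{j-1})\Lambda(s_j),\quad\vartheta(u)=\int_0^u(1-\chi(t/48))\,dt.$$

Thus $\vartheta(u)=u$ on $[0,12]$, and $\vartheta\le24$ is constant beyond $24$. With $C_1=1+24\sup\chi'$, set

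$$\phi(s,v)=12N+24+f_N(s)-\chi(\|v\|^2)\,\vartheta(\Sigma(s))+C_1\|v\|^2\ \ge0,\qquad v\in\mathbb R^D.$$

Then $\nabla_v\phi=\mu v$ for a scalar $\mu=\mu(s,v)\in[2,2C_1]$.

Let $H$ be diagonal. Its entries $\lambda_0,\ldots,\lambda_{2T}$ are the extreme points of the degree-$2T$ Chebyshev polynomial, mapped to $[\rho,1]$. For $x=(\ell s,\ell v,w)$, define

$$E(x)=\ell^3\phi(s,v)+\tfrac12\langle w,Hw\rangle,\qquad\Phi=\sqrt{1+2E}.$$

Hence $\nabla\Phi=\kappa\nabla E$ with $\kappa=1/\Phi\le1$. Start from $s=0$, $v=0$ and $w_j=(2T+1)^{-1/2}$.

**Lemma 1** (Properties of the objective). *The first three derivatives of $\Phi$ and its initial gap are bounded by absolute constants. If $s_N=0$, then $\|\nabla\Phi\|^2\ge4\epsilon$.*

*Proof.* Each coordinate occurs in at most two terms of $\Sigma$, so $\nabla^2\Sigma$ and $\nabla^3\Sigma$ are bounded. A nonnegative function with bounded Hessian has squared gradient norm at most a constant times its value. Thus $\nabla\Sigma$ is bounded where $\Sigma\le24$. It follows that $\phi$ and $E$ have bounded second and third derivatives.

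The same fact gives $\|\nabla E\|^2\le CE$, and the chain rule bounds the first three derivatives of $\Phi$. Also $1\le\Phi$ and $\Phi(x^{(0)})\le C$.

Let $s_N=0$. If $\|v\|\le1/2$, then $\nabla_s\phi=\nabla f_N$. Together with $\mu\ge2$, this gives $\|\nabla\phi\|^2\ge\max\{1,4\|v\|^2\}$ for all $v$. Therefore $1+2\ell^3\phi\le C\|\nabla\phi\|^2$, and

$$\|\nabla\Phi\|^2=\frac{\ell^4\|\nabla\phi\|^2+\|Hw\|^2}{1+2\ell^3\phi+\langle w,Hw\rangle}\ge\min\{\ell^4/C,\rho\}=\ell^4/C.$$

Take $C_0=4C$. ∎

Let $p_i=1/n$ and $g_i(x,y)=y^2/2$. A *noise vector* is a signed coordinate vector $\pm e_m$ of the $v$-block, and $m$ is its *label*.

In setting (a), take $D=\lceil S^2\epsilon^{-4}\rceil$ and $f_i=\Phi$. Each sample adds a uniformly random noise vector to the gradient. Draw $S$ samples for every round in advance.

In setting (b), take $D=n/2$ and $f_i=\Phi+(-1)^i\langle e_{\lceil i/2\rceil},x\rangle$.

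Assumptions 1–4 hold in both settings, and the hyper-objective is $\Phi$. With probability at least $1-\sqrt\epsilon$, all $ST$ drawn labels are distinct. The rest of the argument is deterministic on this event.

### A.2 The Effect of One Round

The noise is additive. Under either local rule, $u^k$ is therefore a convex combination of true gradients at local points, plus a convex combination of the round's noise vectors. Consequently,

$$x_i^k=x-\sum_{l<k}b_{kl}\nabla\Phi(x_i^l)-\eta_xk\bar\zeta_k,\qquad h_x=\sum_{i,k}\alpha_{ik}\nabla\Phi(x_i^k)+\bar\zeta. \tag{2}$$

Here $b_{kl}\ge0$, $\sum_lb_{kl}\le1/8$, and $\alpha$ is a probability vector. The vectors $\bar\zeta_k$ and $\bar\zeta$ are convex combinations of the round's noise vectors. Write $\gamma=\gamma_x$ and define

$$\bar\kappa=\sum_{i,k}\alpha_{ik}\kappa(x_i^k),\qquad a=\gamma\bar\kappa\le\bar\gamma.$$

A superscript $+$ denotes the server's next value.

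**Lemma 2** (Evolution of the three blocks).

*(i) Local points satisfy $|w_j^k|\ge\frac67|w_j|$. There is $a'\ge2a/3$ such that $|w_j^+|\ge(1-\lambda_j/2)\,|1-a'\lambda_j|\,|w_j|$ for all $j$.*

*(ii) Local points satisfy $\|v^k\|\ge\|v\|/2$. For some $\theta\in[\ell a,2C_1\ell a]$,*

$$\|v^+\|^2\ge(1-\theta)^2\|v\|^2+\frac{\gamma^2}{4\ell^2S}.$$

*(iii) The progress $\sum_j\min\{s_j,1/16\}$ increases by at most $C\min\{1,\theta\}$, and does not increase if $\|v\|>2$. The $s_N$-component of $h_x$ vanishes while the progress is below $(N-1)/16$.*

*Proof.* **(i)** By (2), $w^k=r_k(H)w$, where $r_k(\lambda)=1-\lambda\sum_lb_{kl}\kappa_lr_l(\lambda)$. By induction, the coefficient of $\lambda^j$ in $r_k$ has modulus at most $8^{-j}$. This gives $r_k\ge6/7$ on $[0,1]$.

It also gives $w^+=(I-aq(H))w$, where $q(\lambda)/\lambda$ is a convex combination of the $r_k$. Summing the coefficient bounds yields $|q'-1|\le1/3$ and $|q''|\le1/2$ on $[0,1]$. Extend $q$ along its tangent line beyond $1$.

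The case $a=0$ is trivial. Otherwise, let $aq(\lambda_*)=1$ and put $a'=1/\lambda_*\ge2a/3$. Then

$$1-aq(\lambda)=(1-a'\lambda)\frac{d(\lambda)}{d(0)},\qquad d(\lambda)=\int_0^1q'\big(\lambda+u(\lambda_*-\lambda)\big)\,du.$$

Since $d(0)\ge2/3$ and $|d(\lambda)-d(0)|\le\lambda/4$, the ratio is at least $1-\lambda/2$.

**(ii)** The server's $v$ vanishes at this round's labels, because $\nabla_v\phi$ is always a multiple of $v$. On the remaining coordinates $v^k=\varpi_kv$, where

$$\varpi_k=1-\ell\sum_lb_{kl}\kappa_l\mu_l\varpi_l\in[1/2,1].$$

On those coordinates $v^+=(1-\theta)v$, with $\theta=\gamma\ell\sum\alpha\kappa\mu\varpi\in[\ell a,2C_1\ell a]$.

Let $\zeta_*$ be the sum of the round's distinct noise vectors. It has norm at most $\sqrt S$ and inner product $1$ with each of them. The numbers $n_k=\langle\zeta_*,x_i^k\rangle$ satisfy

$$n_k=-\ell\sum_lb_{kl}\kappa_l\mu_ln_l-\eta_xk,$$

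so $|n_k|\le1/4$ by induction. Hence $\langle\zeta_*,h_x\rangle=1+\ell\sum\alpha\kappa\mu n\ge1/2$. The new coordinates of $v^+$ therefore have norm at least $\gamma/(2\ell\sqrt S)$.

**(iii)** Call $s$ *ordered* if $s\ge0$ and $s_j>0$ implies $s_{j-1}\ge1/4$. Since $\Lambda$ vanishes on $[1/4,\infty)$, at most one term of $\Sigma$ is nonzero at an ordered point. Thus $\Sigma<12$ there. Writing $\chi_v=\chi(\|v\|^2)$, we obtain

$$-\partial_{s_j}\phi=\Psi(s_{j-1})\Theta'(s_j)\big[1-\chi_v(1-\chi(2s_j))\big]+\Psi'(s_j)(\Theta+\chi_v\Lambda)(s_{j+1})\in[0,C]. \tag{3}$$

The last term is absent for $j=N$.

Suppose the server's $s$ is ordered. Induction using (2) and (3) shows that every local point satisfies $s_j\le s_j^k\le s_j+C\ell/8\le s_j+1/16$. It also shows that $s_j^k$ and $\partial_{s_j}\phi$ vanish at all local points if $s_{j-1}<1/4$. Hence all local points and $s^+$ are ordered. A nonzero $s_N$-component of $h_x$ therefore requires $s_1,\ldots,s_{N-1}\ge1/4$, which proves the last claim.

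Among the coordinates below $1/16$, only the first can move. It moves by at most $C\ell a\le C\theta$, and its local values stay below $1/8$. If $\|v\|>2$, then (ii) gives $\chi_v=1$ at all local points, so (3) vanishes for this coordinate. ∎

### A.3 Limits Imposed by Stability and Noise

**Lemma 3** (Stability). *If $t_*\le T$ and $\|w^{(t_*)}\|^2\le2TS/\rho$, then*

$$\sum_{t<t_*}\min\{a_t,R\}\le C\big(T\min\{R,\sqrt R\}+R\ell^{-2}\big).$$

*Proof.* This is immediate if $R<2$, so assume $\rho=1/R$. The polynomial $\Pi(\lambda)=\prod_{t<t_*}(1-\lambda/2)(1-a_t'\lambda)$ has degree at most $2T$. By Lemma 2(i),

$$\max_j|\Pi(\lambda_j)|^2\le2TS(2T+1)/\rho\le e^{C\ell^{-2}}.$$

A polynomial of degree at most $2T$ that is bounded by $1$ at the Chebyshev extreme points is dominated outside their interval by the Chebyshev polynomial $\mathsf T_{2T}$. This follows from the signs in the Lagrange interpolation formula. Since $\mathsf T_m(1+u)\le e^{m\sqrt{2u}}$,

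$$\Pi(-\rho)\le e^{C\ell^{-2}}\,\mathsf T_{2T}\Big(1+\frac{4\rho}{1-\rho}\Big)\le e^{C\ell^{-2}+8T\sqrt\rho}.$$

On the other hand, $\ln\Pi(-\rho)\ge\sum_t\ln(1+2a_t\rho/3)\ge\frac12\sum_t\min\{a_t\rho,1\}$. Multiplying by $2R$ proves the claim. ∎

Call a round *quiet* if $\gamma^2/(4\ell^2S)<11\theta$. Since $\gamma=a/\bar\kappa$, a quiet round satisfies

$$a\le CS\ell^3\bar\kappa^2. \tag{4}$$

**Lemma 4** (Noise). *We have*

$$\sum_{t:\,\|v^{(t)}\|\le2}\min\{1,\theta_t\}\le5+11\sum_{t\text{ quiet}}\min\{1,\theta_t\}.$$

*Proof.* Let $V=\min\{\|v\|^2,5\}$. Lemma 2(ii) gives

$$V^+\ge\min\big\{5,\ V-10\theta+\gamma^2/(4\ell^2S)\big\}.$$

A quiet round decreases $V$ by at most $10\min\{1,\theta\}$. Any other round does not decrease $V$, and increases it by at least $\min\{1,\theta\}$ if $\|v\|\le2$. Sum over the rounds and use $0\le V\le5$. ∎

### A.4 Proof of Theorem 1

Let $t_*$ be the last round with $\bar\kappa^2>1/(TS)$, or $0$ if there is none. By (4), the quiet rounds after $t_*$ contribute at most $C\ell^4$ to $\sum\min\{1,\theta_t\}$. Round $t_*$ contributes at most $1$. Each earlier quiet round contributes at most $C\ell\min\{a_t,R\}$, by (4) and $a_t\le\bar\gamma$.

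If $t_*>0$, some local point of round $t_*$ has $\Phi^2<TS$. Lemma 2(i) then gives $\|w^{(t_*)}\|^2\le2TS/\rho$, so Lemma 3 applies.

Combining Lemmas 2(iii), 3 and 4 with $\ell R\le1$, the total progress is at most

$$C\big(\ell^{-2}+\ell T\min\{R,\sqrt R\}\big)\le C\ell^{-2}+C'c\,\ell^{-3}.$$

For small $c$ and $\epsilon$, this is below $(N-1)/16$. Thus every $h_x^{(t)}$ has zero $s_N$-component, and so does every permitted output. Lemma 1 completes the proof. ∎

## B Upper Bound Details

In this appendix constants may depend on the problem constants and on $\beta$. The parameters are those of Section 4.3, and $\epsilon$ is sufficiently small. Write

$$\Gamma_t=\sum_{s\le t}\gamma_s,\qquad\Pi_{s:t}(\lambda)=\prod_{j=s}^t(1-\gamma_j\lambda).$$

### B.1 A Noise-Stable Schedule

**Lemma 5** (Damped Chebyshev steps). *Let $R>0$, $K=\max\{0,\lceil\log_4R\rceil\}$ and $A=C(K+4)^5$. There is a periodic sequence in $(0,R]$, with $\gamma_1\ge\min\{R,1/4\}$, that has the following properties.*

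*(i) A period has at most $12\max\{1,\sqrt R\}$ steps, and their sum is at least $R/4$.*

*(ii) Take any prefix, with its last step possibly shortened. Let $\Gamma$ be its sum and $\Pi$ its polynomial. At each $\lambda\in[0,1]$, either $|\Pi(\lambda)|\le1/2$ or $0\le\Pi(\lambda)\le e^{-\lambda\Gamma}$.*

*(iii) For $s\le t$, the numbers $\gamma_s\max_{[0,1]}|\Pi_{s+1:t}|$ are at most $AR$. Their sum over $s$ is at most $A\Gamma_t$.*

*Proof.* It suffices to treat $R=4^K$, with at most $6\cdot2^K$ steps per period, and then multiply all steps by $R4^{-K}\le1$.

**Construction.** Let $m=\lceil\log_2(K+4)\rceil$. For $k\le K$ and $\varphi\in[\pi/4,\pi/2]$, define a word $W_k(\varphi)$ of level $k$ recursively:

- For $j=k-1,\ldots,0$, write the child $W_j(\pi/2-2^{j-k}\varphi)$.
- Directly after the child with $j=k-m$, if there is one, insert the extra child $W_j(\pi/2)$, called a *damper*.
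- End with the single step $\csc^2(2^{-k}\varphi)\in[4^{k-1},2\cdot4^k]$.

The period is $D_0D_1\cdots D_K$, where $D_k=W_k(\pi/2)$. All steps of $D_0,\ldots,D_k$ are at most $\csc^2(2^{-k-1}\pi)\le4^k$.

Put $\lambda=\sin^2\theta$ and $c_j(\psi)=1-\sin^2(2^j\theta)/\sin^2\psi$. Then

$$c_{j+1}(2\psi)=c_j(\psi)\,c_j(\pi/2-\psi). \tag{5}$$

By induction, the polynomial of $W_k(\varphi)$ is $c_k(\varphi)$ times a *damping factor*, which is a product of damper polynomials. Both factors have modulus at most $1$.

Every prefix of the sequence is a concatenation of complete words, so its polynomial also has modulus at most $1$. Shortening the last step gives a convex combination of two such polynomials.

Split $\theta\in[0,\pi/2]$ into bands. Band $i<K$ is given by $2^i\theta\in(\pi/4,\pi/2]$, and band $K$ by $2^K\theta\le\pi/2$. On band $i<K$, the polynomial of $D_i$ has modulus at most $\cos^2(2^i\theta)\le1/2$.

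**(i)** The lengths satisfy $n_k=1+\sum_{j<k}n_j+n_{k-m}$, with $n_j=0$ for $j<0$. Hence

$$2n_{k-1}\le n_k\le2n_{k-1}+n_{k-m}\le2(1+2^{-m})n_{k-1},$$

and $n_k\le e2^k$. The last step of the period is at least $4^{K-1}$.

**(ii)** Suppose the prefix ends in $D_k$ during the first period. For longer prefixes, take $k=K$. If $\theta>2^{-k-1}\pi$, one of $D_0,\ldots,D_{k-1}$ supplies a factor of modulus at most $1/2$. Otherwise every step has $\gamma_s\lambda\le1$, so $0\le\Pi\le e^{-\lambda\Gamma}$.

**(iii)** Fix band $i$. Let $d_k$ be the supremum of the modulus of a level-$k$ damping factor on this band, with $d_{-1}=1$. We have $d_{i+m}\le1/2$ and $d_k\le\prod_{j<k}d_j$. Thus $d_{i+m+l}\le2^{-l}$ whenever these levels exist.

By (5), the part of a level-$k$ word that follows a level-$j$ child has a polynomial of modulus at most

$$d_{j-1}\,|c_j(2^{j-k}\varphi)|\le1+2\cdot4^{k-j}w_j,\qquad w_j=d_{j-1}\min\{1,4^{j-i+1}\}.$$

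Let $U_k$ be the supremum, over all words of levels $l\le k$, of

$$4^{-l}\sum_s\gamma_s\sup_{\text{band }i}|\Pi_{s+1:\mathrm{end}}|.$$

A level-$k$ word has at most two children of each level $j$, and the sum of $4^{j-k}$ over its children is below $1/2$. Therefore

$$U_k\le2+\tfrac12U_k+4\sum_{j<k}w_jU_j,\qquad\text{so}\qquad U_k\le4\prod_{j<k}(1+8w_j).$$

The $w_j$ are at most $1$ and decay geometrically outside $i\le j\le i+m$. Hence $U_k\le C9^m\le C'(K+4)^4$.

Sum over the $K+1$ bands. The steps of any level-$k$ word then contribute at most $A4^{k-1}$, which is at most $A$ times its last step. Finally, split the prefix into complete words. Later words only add factors of modulus at most $1$, which proves both bounds. ∎

### B.2 Properties of the Hypergradient Probes

Under Assumption 1, the maps $\nabla F$, $\nabla^2G$ and $(\nabla^2_{yy}G)^{-1}$ are bounded and have bounded Lipschitz derivatives. By implicit differentiation, $y^*$ has a bounded Lipschitz derivative. Thus $\nabla\Phi$ is bounded and Lipschitz, and $\nabla^2\Phi$ is $M$-Lipschitz for a constant $M$. Also $\|z^*\|\le L_f/\mu_g$.

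**Lemma 6** (Bias and variance). *If a probe starts with $\|y-y^*(x)\|\le\epsilon^{-3}$, then, conditionally on the past,*

$$\|\mathbb Eg-\nabla\Phi(x)\|\le\delta,\qquad\mathbb E\|g-\nabla\Phi(x)\|^2\le\sigma^2.$$

*Proof.* With zero local rates, both local rules average the samples with weights at most $1/(\beta\tau)$. Hence $(h_x,h_y,h_z)$ is unbiased for (1).

Put $Y=y-y^*$ and $W=z-z^*$. The variance formula for sampling without replacement, with Assumptions 2–4, bounds the three variances by $C\nu$, $C\nu(1+\|Y\|^2)$ and $C\nu$. In the single-level case with $z=0$, this already proves the lemma, for every $\nu$ and every $y$.

In general, let $\varrho=1-\mu_g/L_1$, and let $W'$ be the next value of $W$ before projection. Then

$$\mathbb E\|Y^+\|^2\le(\varrho^2+C\nu)\mathbb E\|Y\|^2+C\nu,$$

$$\mathbb E\|W^+\|^2\le\mathbb E\|W'\|^2\le\varrho\,\mathbb E\|W\|^2+C\,\mathbb E\|Y\|^2+C\nu.$$

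After $j$ rounds, all these moments are at most $C\nu+Ce^{-cj}\epsilon^{-6}$.

The projection acts only if $\|W'\|\ge L_f/\mu_g$, so it moves the point by at most $C\|W'\|^2$. Expand (1) to first order at $(y^*,z^*)$. Assumption 1 makes the remainders quadratic. With $\mathsf A=I-\nabla^2_{yy}G(x,y^*)/L_1$, which has norm at most $\varrho$, we get

$$\mathbb EY^+=\mathsf A\,\mathbb EY+O(\mathbb E\|Y\|^2),$$

$$\mathbb EW^+=\mathsf A\,\mathbb EW+O\big(\|\mathbb EY\|+\mathbb E[\|Y\|^2+\|W\|^2+\|W'\|^2]\big).$$

The means therefore obey a bound of the same form as the second moments. The same expansion of $h_x$ bounds its bias and mean-square error by $C\nu+Ce^{-cJ}\epsilon^{-6}\le\sigma^2$. Finally, $\sigma^2\le\delta$ by the condition on $\nu$. ∎

Step 2 of Algorithm 1 is the median device of Nemirovski & Yudin (1983). We analyze a run that is modified in two ways:

- A probe that starts with $\|Y\|>\epsilon^{-3}$ returns $\nabla\Phi(x)$.
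- A reference $\bar g$ farther than $6\sigma$ from $\nabla\Phi(x)$ is replaced by $\nabla\Phi(x)$.

A probe covered by Lemma 6 ends with $\mathbb E\|Y\|^2\le1$, and an accepted step moves $y^*$ by $O(B)$. By Markov's inequality, the first modification starts with probability $O(\epsilon^6)$ per probe. It is not needed in the single-level case.

Each probe is $2\sigma$-accurate with conditional probability at least $3/4$. By Azuma's inequality, a majority of the $J$ probes are accurate except with probability $e^{-J/8}$. In that case $\bar g$ is $6\sigma$-accurate. Over $\epsilon^{-2}$ probes, the two runs therefore differ with probability $O(\epsilon^4)$.

**Lemma 7** (Accepted probes). *In the modified run, an accepted probe has conditional bias at most $2\delta$ and conditional mean-square error at most $2\sigma^2$. Its error is always at most $18\sigma^2/\delta$.*

*Proof.* Since $\sigma\ge\delta$, a rejected probe has error above $6\sigma^2/\delta$. Rejection therefore has conditional probability at most $1/36$, and it contributes at most $\delta/6$ to the mean error. Conditioning on acceptance gives the two moment bounds for each trial, and hence for their mixture. The last bound is the triangle inequality. ∎

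### B.3 Descent over an Epoch

Fix an epoch and condition on its past. Let $Q$ be the quadratic Taylor polynomial of $\Phi$ at $x_0$, let $H=\nabla^2\Phi(x_0)$, and put $r=B/100$. Superscripts $+$ and $-$ now denote components in the nonnegative and negative spectral subspaces of $H$.

Since $MB^2/2\le\delta$, the $s$-th accepted probe equals $\nabla Q(x_{s-1})+e_s+\xi_s$, with $\|e_s\|\le3\delta$. The $\xi_s$ are martingale differences of norm at most $20\sigma^2/\delta$ and conditional variance at most $2\sigma^2$. Set both terms to zero after the epoch ends.

The planned steps have total at most $2\Gamma_*$. Using these unshortened steps, define

$$N_t^+=-\sum_{s\le t}\gamma_s\Pi_{s+1:t}(H)(e_s+\xi_s)^+,\qquad N_t^-=-\sum_{s\le t}\gamma_s\Pi_{1:s}(H)^{-1}(e_s+\xi_s)^-,$$

$$N_t^0=\sum_{s\le t}\gamma_s(e_s+\xi_s),\qquad Z=\min\Big\{r^2,\ \max_t\big\||H|^{1/2}N_t^-\big\|^2\Big\}.$$

The inverse is taken on the negative subspace, where $\Pi_{1:s}\ge1$.

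**Lemma 8** (Accumulated noise). *With probability at least $1-\epsilon^6$, all $N_t^+$, $N_t^-$ and $N_t^0$ have norm at most $r/4$. Moreover, $\mathbb EZ\le B\sqrt\epsilon/\omega$.*

*Proof.* In each sum, the coefficient norms are at most $AR$ and total at most $2A\Gamma_*$, where $A=O(\mathsf L^5)$. Since $\Gamma_*\delta=4B/\omega$, the $e_s$ contribute at most $24AB/\omega=o(r)$.

The martingale increments are at most $b=20AB/\omega$, and their conditional variances total at most $V=16A^2B^2/\omega^2$. The Hilbert-space Bernstein inequality (Pinelis 1994) bounds the probability that such a sum has norm at least $u$ by $2\exp(-u^2/(2V+2bu/3))$. For $u=r/8$, this is at most $2e^{-c\mathsf L^3}$. A union bound over $t$ proves the first claim.

For $\lambda<0$ we have $\Pi_{1:s}(\lambda)\ge1+|\lambda|\Gamma_s$, so $|\lambda|^{1/2}/\Pi_{1:s}(\lambda)\le1/(2\sqrt{\Gamma_s})$. Apply the triangle inequality to the $e_s$ and Doob's inequality to the $\xi_s$. This gives

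$$\mathbb EZ\le C\delta^2\Gamma_*+C\sigma^2\sum_s\frac{\gamma_s^2}{\Gamma_s}\le C\delta^2\Gamma_*+C\sigma^2R\Big(1+\ln\frac{2\Gamma_*}{\gamma_1}\Big)\le\frac{C\mathsf LB\sqrt\epsilon}{\omega^2}.\qquad∎$$

An epoch may end just after a long step has raised $\Phi$ in directions of high curvature. We therefore measure descent at a nearby point. Call $v$ an *admissible offset* for an epoch if $\|v\|\le r$ and $v$ lies in the nonnegative spectral subspace of the previous epoch's Hessian. For the first epoch, take $v=0$.

**Lemma 9** (Descent). *Suppose the norm bounds of Lemma 8 hold and the epoch ends at $x'$ with $\|x'-x_0\|=B$. For every admissible offset $v$, there is an admissible offset $v'$ for the next epoch such that*

$$\Phi(x'-v')\le\Phi(x_0-v)-B\sqrt\epsilon/50+4Z.$$

*Proof.* Let $\Gamma$ and $\Pi$ be the sum and polynomial of the steps actually taken. Put $q(\lambda)=(1-\Pi(\lambda))/\lambda=\sum_s\gamma_s\Pi_{1:s-1}(\lambda)$.

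**Polynomial bounds.** For $\lambda\ge0$, Lemma 5(ii) gives $0<q\le\Gamma$ and $\Pi\ge-1/2$. If also $\Pi(\lambda)>1/2$, then $\lambda\le1/\Gamma$ and $q\ge\Gamma/2$.

For $\lambda<0$, we have $q\ge\Gamma$ and $1<\Pi\le e^{|\lambda|\Gamma}$. Hence $(1+\Pi)/q\ge|\lambda|\coth(|\lambda|\Gamma/2)\ge2/\Gamma$. In all cases,

$$\frac{1+\Pi}{2q}\ge\frac1{4\Gamma}. \tag{6}$$

**Removing the errors.** The endpoint $x'$ is a convex combination of two consecutive unshortened iterates, with indices $t-1$ and $t$. The errors therefore displace it by $N^++\Pi(H)N^-$. Here $N^+$ is a convex combination of $N_{t-1}^+$ and $N_t^+$. Likewise $N^-$ is, in each eigendirection, a convex combination of $N_{t-1}^-$ and $N_t^-$. Thus $\|N^\pm\|\le r/2$ and $\||H|^{1/2}N^-\|^2\le4Z$.

Define

$$x_a=x_0-v^++N^-,\qquad d=q(H)\nabla Q(x_a),\qquad x_b=x_a-d.$$

Exact gradient descent on $Q$ with the same steps maps $x_a$ to $x_b$. By linearity, $x'=x_b+u$, where $u=\Pi(H)v^++N^+$. Both $u$ and $x_a-x_0$ have norm at most $3r/2$, so $\big|\|d\|-B\big|\le3r$.

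Let $v'$ be the component of $u$ in the eigenspaces where $|\Pi|\le1/2$. Then $\|v'\|\le r$, so $v'$ is admissible.

**The old offset.** The previous Hessian is within $MB$ of $H$ in operator norm. The Davis–Kahan $\sin\theta$ theorem says that spectral projections of two symmetric matrices onto opposite half-lines at distance $\alpha$ have a product of norm at most the distance between the matrices divided by $\alpha$. The part of $v$ on eigenvalues of $H$ below $-\alpha$ thus has norm at most $rMB/\alpha$. Consequently,

$$\||H|^{1/2}v^-\|^2\le r^2\int_0^\infty\min\{1,(MB/\alpha)^2\}\,d\alpha=2MBr^2.$$

**Comparing values.** The vector $x_a-(x_0-v)=v^-+N^-$ lies in the negative subspace, where $\nabla Q(x_a)$ has norm at most $\|d\|/\Gamma$. Hence

$$Q(x_a)-Q(x_0-v)\le\frac{3r\|d\|}{2\Gamma}+2MBr^2+4Z.$$

By (6),

$$Q(x_b)-Q(x_a)=-\Big\langle d,\frac{1+\Pi}{2q}(H)\,d\Big\rangle\le-\frac{\|d\|^2}{4\Gamma}.$$

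Finally, $\nabla Q(x_b)=(\Pi/q)(H)d$, and $u-v'$ is supported where $\lambda\ge0$ and $\Pi>1/2$. Therefore

$$Q(x'-v')-Q(x_b)\le\frac{3r\|d\|}{\Gamma}+\frac{9r^2}{8\Gamma}.$$

With $r=B/100$, the terms containing $1/\Gamma$ sum to at most $-B^2/(6\Gamma)\le-B\sqrt\epsilon/48$. The term $2MBr^2$ and the two Taylor errors total at most $MB^3=o(B\sqrt\epsilon)$. ∎

### B.4 Proof of Theorem 2

Let $\Delta$ bound the initial gap, and put $I=\lceil100(\Delta+1)/(B\sqrt\epsilon)\rceil$. Let $Z_j$ be the variable $Z$ of epoch $j$, or zero if that epoch does not occur. Since $e^u\le1+2u$ on $[0,1]$, Lemma 8 gives

$$\mathbb E\exp\Big(\sum_{j\le I}Z_j/r^2\Big)\le\exp\big(2IB\sqrt\epsilon/(\omega r^2)\big).$$

Thus, except with probability $e^{-\mathsf L^2}$,

$$\sum_{j\le I}Z_j\le2IB\sqrt\epsilon/\omega+r^2\mathsf L^2=o(1).$$

Assume this bound, together with the norm bounds of Lemma 8 in all these epochs. If $I$ epochs ended on their spheres, Lemma 9 would give a decrease of at least $2(\Delta+1)-o(1)$, which is impossible.

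Some epoch therefore completes its schedule, with total $\Gamma\ge\Gamma_*$. Its output satisfies $\nabla Q(\hat x)=(x_0-x_t-N_t^0)/\Gamma$, so

$$\|\nabla\Phi(\hat x)\|\le\frac{B+r}{\Gamma_*}+\frac{MB^2}2\le\frac{\sqrt\epsilon}2.$$

By Lemma 5(i), the number of accepted steps is

$$O\Big(I\,\frac{\Gamma_*}R\max\{1,\sqrt R\}\Big)=O\Big(\frac{\epsilon^{-1}}{\min\{R,\sqrt R\}}\Big)=\tilde O\big(\mathcal T(1/\nu,\bar\gamma)\big).$$

Each accepted step uses at most $2J$ probes, except with probability $36^{-J}$, and each probe uses $J+1$ rounds. This gives the stated round budget, and there are fewer than $\epsilon^{-2}$ probes in total.

All exceptional events together have probability at most $\epsilon^2$. Since $\nabla\Phi$ is bounded, $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon/4+C\epsilon^2\le\epsilon$. ∎
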